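# Polynomial Persistence of SAIR Epidemics under Quantal-Response Activation with Degree Exponent between Two and Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long an epidemic lasts when individuals protect themselves according to their own risk. The model is the discrete-time activity-driven susceptible-asymptomatic-infected-recovered (SAIR) epidemic of Hota, Sneh and Gupta, in which the perceived risk of a node is its degree times the current prevalence. We analyze the exact $n$-node Markov chain, with independent power-law degrees of exponent $\alpha>2$, a positive initial infected fraction, and a positive activation probability for symptomatic nodes. For $2<\alpha<3$ and logit choice with any finite positive rationality and loss parameters, the extinction time lies between $n^{\theta^3(3-\alpha)/2-o(1)}$ and $n^{(3-\alpha)/2+o(1)}$ with high probability. The explicit constant $\theta\in(0,1)$ tends to one as the per-step progression probabilities tend to zero. The epidemic also has polynomially many waves in this regime, although immunity is permanent and information is exact and immediate. When the decision noise has a power tail of index $b$ instead, we obtain the exact exponent $b(3-\alpha)/(2b+\alpha-1)$. In contrast, the extinction time is of order $\log n$ if $\alpha>3$, or if nodes without symptoms always activate.

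## 1. Introduction

An epidemic that confers permanent immunity is normally short. It consumes susceptible individuals until it can no longer grow and then declines exponentially, so that in a population of size $n$ it ends after a time of order $\log n$. Individuals with many contacts, or hubs, are infected early and take no part in the final phase. However, hubs also have the most to fear from social interaction. If people decide for themselves whether to interact, the hubs are the first to withdraw, and they may still be susceptible when everyone else has resumed normal life.

Therefore, it is important to know whether selfish protection merely slows an epidemic by a constant factor, or changes the way in which it ends. In this work, we show that both occur in an activity-driven network with boundedly rational nodes, depending on the exponent of the degree distribution.

### 1.1. Related work

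Hota, Sneh and Gupta [1] combined activity-driven networks [2] with the quantal response equilibrium (QRE) [3]. Their A-SAIR model has heterogeneous degrees, asymptomatic carriers and bounded rationality. They observed in simulations that the infection can persist for a long time, because activity rises whenever prevalence falls. They left the analysis of the closed-loop A-SAIR dynamics as an open problem.

Without behavioral feedback, a major outbreak lasts for a time of order $\log n$. Barbour [4] proved this for well-mixed populations. Lashari, Serafimović and Trapman [5] proved it for configuration models, including those with infinite degree variance. Polynomial time scales arise when parameters are tuned to criticality [6], and have been reported under strong disorder in transmission rates [7]. The long survival of SIS epidemics on scale-free graphs [8, 9] is also due to hubs, but relies on their repeated reinfection. The usual cascade of an outbreak from high degrees to low degrees is described in [10].

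Plateaus and waves have been obtained in deterministic models with delayed awareness [11] or fluctuating social activity [12]. In the endemic model of [13], oscillations require a behavioral residence time and disappear in the limit of instantaneous response. Risk perception on activity-driven networks is studied in [14]. The closest observation to our mechanism is that of Kolok, Ódor, Keliger and Karsai [15], who found in an SIS model that self-protecting hubs are effectively removed from the network. In our setting the removal is temporary, and the return of the hubs determines the duration. To the best of our knowledge, polynomial persistence caused by self-protection, at fixed parameters and without reinfection, has not been proved before.

### 1.2. Summary of contributions

In Section 2, we define the closed-loop chain and identify its large-population limit. All results assume power-law degrees with exponent $\alpha>2$, a positive initial infected fraction, and the linear risk factor of [1].

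In Section 3, we analyze the limiting dynamics. For $2<\alpha<3$ and a logit or power response, a front moves from low degrees to high degrees. Nodes well behind it have almost all been infected, while a positive proportion of those ahead of it remain susceptible. The fraction of the population that is infected after time $k$ lies between two powers of $k$. If $\alpha>3$, or if the activation probability is constant, the decay is exponential (Theorem 3.5).

In Section 4, we treat the exact Markov chain and prove the bounds on the extinction time stated in the abstract (Theorem 4.3). The exponent is exact for power responses. For the logit response, our upper and lower exponents differ by the factor $\theta^3$. For this response and $2<\alpha<3$, we also show that there are polynomially many waves (Theorem 4.4), and that perfect isolation of symptomatic nodes does not prevent polynomial persistence (Proposition 4.5). We conclude with open questions in Section 5.

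## 2. Closed-Loop A-SAIR Epidemic Model

Each node $i\in\{1,\dots,n\}$ has a degree $d_i$ and is susceptible ($\mathtt S$), asymptomatic ($\mathtt X$), symptomatic ($\mathtt Y$) or recovered ($\mathtt R$). Let $X(k)$ and $Y(k)$ count the nodes in states $\mathtt X$ and $\mathtt Y$ at time $k$. The number of infected nodes and the weighted prevalence are
$$I(k)=X(k)+Y(k),\qquad z(k)=\frac{\beta_xX(k)+\beta_yY(k)}{n}.$$

**Definition 2.1.** Given a response function $p$, step $k$ leads from time $k$ to time $k+1$ as follows.

1. Independently, each node $i$ in state $\mathtt S$ or $\mathtt X$ activates with probability $p(d_iz(k))$, and each node in state $\mathtt Y$ with probability $\pi_Y$. The decisions of recovered nodes play no role.
2. Each active node $i$ picks a uniformly random set of $d_i$ other nodes. Two nodes are in contact if at least one picked the other.
3. Each contact of a susceptible node with a node in state $\mathtt X$ (respectively, $\mathtt Y$) transmits independently with probability $\beta_x$ (respectively, $\beta_y$). A susceptible node that receives a transmission is in state $\mathtt X$ at time $k+1$.
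4. Independently, a node in state $\mathtt X$ at time $k$ moves to $\mathtt R$ with probability $\delta_x$ and to $\mathtt Y$ with probability $\nu(1-\delta_x)$. A node in state $\mathtt Y$ moves to $\mathtt R$ with probability $\delta_y$.

The extinction time is $T_n=\min\{k:I(k)=0\}$. □

The following assumption holds throughout, except that $\pi_Y=0$ in Proposition 4.5.

**Assumption 2.2.**

1. We have $d_i=\min(\xi_i,n-1)$, where the $\xi_i$ are independent and $\mathbb P(\xi_i=d)=m_d\asymp d^{-\alpha}$ for $d\ge1$, with $\alpha>2$.
2. The initial states are i.i.d. and independent of the degrees. A node is susceptible with probability $s^0>0$ and infected with positive probability.
3. We have $\beta_x,\beta_y,\pi_Y\in(0,1]$ and $\delta_x,\delta_y,\nu\in(0,1)$.
4. The function $p:[0,\infty)\to(0,1]$ is nonincreasing and Lipschitz. We write $p_0=p(0)$.

The distributions, the parameters and $p$ do not depend on $n$. □

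Here $\asymp$ denotes equality up to positive constant factors. The positive constants $c,C$ may change from line to line. They may depend on the model and on fixed auxiliary parameters, but not on $n$, time or degree. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$.

In the activation game of [1], a node without symptoms gains $1-Ldz$ by activating, where $L$ is the loss upon infection. Its quantal response is $\Psi(\lambda(1-Ldz))$, where $\Psi$ is the distribution function of the decision noise and $\lambda$ is the rationality parameter. We consider two families.

- The **logit response** is $p(u)=1/(1+e^{\lambda(Lu-1)})$ with $\lambda,L\in(0,\infty)$. This is the QRE of [1], at which $\pi_Y>0$ for every finite quarantine penalty.
- A **power response** satisfies $p_0<1$ and $p(u)\asymp(1+u)^{-b}$ with $b>0$. Student noise with $b$ degrees of freedom is an example.

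For $2<\alpha<3$, our results involve the constant
$$\theta=\min\big\{(1-\delta_x)(1-\nu+\nu\beta_y/\beta_x),\ 1-\delta_y\big\}\in(0,1)$$
and the following exponents.

| Response | $\gamma$ | $\sigma=\gamma/(\alpha-1+\gamma)$ | $\kappa$ |
|---|---|---|---|
| logit | $3-\alpha$ | $(3-\alpha)/2$ | $\theta^3$ |
| power | $b(3-\alpha)/(b+1)$ | $b(3-\alpha)/(2b+\alpha-1)$ | $1$ |

**Remark 2.3.** As in [1], the perceived risk $dz$ is linear in the degree and is not capped at one. If it were capped, all activation probabilities would be at least $p(1)$, and our persistence theorems would not apply. □

### 2.1. State Evolution and Mean-Field Limit

Let $q_d(z)=p(dz)(1-(1-z)^d)$. Starting from the probabilities in Assumption 2.2, define
$$
\begin{aligned}
s_d(k+1)&=s_d(k)\,(1-q_d(z(k)))\,e^{-v(k)},\\
x_d(k+1)&=(1-\delta_x)(1-\nu)x_d(k)+s_d(k)-s_d(k+1),\\
y_d(k+1)&=(1-\delta_x)\nu x_d(k)+(1-\delta_y)y_d(k),
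\end{aligned}\tag{2.1}
$$
where now
$$z=\sum_dm_d(\beta_xx_d+\beta_yy_d),\qquad v=\sum_dm_d\,d\,\big(\beta_xp(dz)x_d+\beta_y\pi_Yy_d\big).$$
The term $q_d$ accounts for a node's own activation, and $v$ for being picked by infected nodes. The degree-based approximation of [1] keeps only the first-order infection probability $p(dz)dz+v$ when $n$ is large.

**Proposition 2.4.** *For fixed $k$ and $d$, the numbers of nodes of degree $d$ in states $\mathtt S,\mathtt X,\mathtt Y$ at time $k$, divided by $n$, converge in probability to $m_ds_d(k)$, $m_dx_d(k)$ and $m_dy_d(k)$.* □

The proof is given in Appendix A.2. We record a few elementary properties of (2.1). A newly infected node spends mean times
$$t_x=\frac1{1-(1-\delta_x)(1-\nu)},\qquad t_y=\frac{(1-\delta_x)\nu t_x}{\delta_y}$$
in states $\mathtt X$ and $\mathtt Y$. Thus $\sum_k(x_d(k)+y_d(k))\le C$. Since the mean degree is finite, this gives the first inequality below. The second follows by discarding new infections:
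$$\sum_k(z(k)+v(k))\le C,\qquad z(k+1)\ge\theta z(k)>0.\tag{2.2}$$
Write $s_d^\infty=\lim_ks_d(k)$. By induction, $z(k)<1$ and $s_1(k)>0$ for all $k$. As $q_1(z)\le z$, (2.2) gives $s_1^\infty>0$. Finally, $e^v/(1-q)\ge1+q+v$ implies
$$s_d(k)-s_d(k+1)\ge s_d^\infty\big(q_d(z(k))+v(k)\big).\tag{2.3}$$

## 3. Analysis of the Mean-Field Dynamics

In this section, we first show that unused hubs keep the prevalence from falling. We then show that the nodes of smaller degree cannot sustain the epidemic on their own.

### 3.1. A Lower Barrier for the Prevalence

In this subsection, $2<\alpha<3$ and $p$ is a logit or power response. For an integer $D$, let
$$\tau_D=\min\Big\{k:\sum_{l<k}p(Dz(l))>1\Big\}.$$
This is the time at which the activation probabilities of a susceptible node of degree $D$ add up to more than one. It is nondecreasing in $D$ and at most $1+1/p(D)$.

Fix $g\in(0,\gamma)$ and $\eta\in(1,2)$, which will eventually be taken close to $\gamma$ and $1$. For large $D$, choose $u_D$ with $p(u_D)=D^{-g}$, and set
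$$F_D=\frac{u_D}{\eta D},\qquad f_D=(\theta/\eta)^3F_D .$$
For the logit response, $p(u)\asymp e^{-\lambda Lu}$ and $u_D\asymp\log D$. For a power response, $u_D\asymp D^{g/b}$. In both cases, the condition $g<\gamma$ gives, for large $D$,
$$1/D\le f_D\le F_D=o(D^{2-\alpha-g}),\qquad p(Df_D)\asymp D^{-\kappa_\eta g}.\tag{3.1}$$
Here $\kappa_\eta=\theta^3/\eta^4$ for the logit response, and $\kappa_\eta=1$ for a power response. We say that *the barrier holds at scale $D$* if $z(k)\ge f_D$ for all $k\le\tau_D$.

**Proposition 3.1.** *There is $D_0$ such that the solution of (2.1) satisfies the barrier at every scale $D\ge D_0$. Moreover, $s_d(k)\ge c$ whenever $d\ge D$ and $k<\tau_D$.* □

*Proof.* If $d\ge D$ and $k<\tau_D$, then $\sum_{l<k}q_d(z(l))\le1$, and each term is at most $p_0<1$. Hence
$$s_d(k)\ge s^0\exp\Big(-\frac1{1-p_0}-\sum_lv(l)\Big)\ge c.$$

Suppose that $k<\tau_D$ and $f_D\le z(k)\le F_D$. For $D\le d<\eta D$, we have $1\le dz(k)\le u_D$, so $q_d(z(k))\ge(1-e^{-1})D^{-g}$. It follows that $x_d(k+1)\ge cD^{-g}$ and $y_d(k+2)\ge cD^{-g}$. Summing over these degrees gives $v(k+2)\ge cD^{2-\alpha-g}$. By (3.1), for large $D$,
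$$z(k+3)\ge\beta_xm_1s_1^\infty\big(1-e^{-v(k+2)}\big)\ge cD^{2-\alpha-g}\ge F_D.\tag{3.2}$$

We now prove the barrier by induction on $k\le\tau_D$. For $k\le2$, we have $z(k)\ge\theta^2z(0)\ge f_D$ when $D$ is large. Let $k\ge3$. If $z(k-3)\ge F_D$, then $z(k)\ge\theta^3F_D\ge f_D$. Otherwise $z(k-3)\in[f_D,F_D]$, and (3.2) applies at time $k-3$. ∎

The barrier keeps nodes of degree $D$ inactive for a long time. During this time, nodes of smaller degree are exposed repeatedly. Define their exposure by
$$h_d(k)=\sum_{l<k}p(dz(l))\big(1-e^{-dz(l)}\big),$$
so that $s_d(k)\le e^{-h_d(k)}$. The next lemma holds for any sequence $z(k)\in[0,1]$, and so applies to the Markov chain as well.

**Lemma 3.2.**

1. *If the barrier holds at scale $D\ge D_0$, then $\tau_D\ge cD^{\kappa_\eta g}$.*
2. *Let $\varepsilon\in(0,1)$, with $\varepsilon<g/b$ for a power response. There are $c_0,d_0>0$ such that, if the barrier holds at all scales in $[D_0,D]$, then $h_d(\tau_D)\ge d^{c_0}$ for $d_0\le d\le D^{1-\varepsilon}$.* □

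*Proof.* The first part follows from $1<\tau_D\,p(Df_D)$ and (3.1).

For the second part, take $D'=2d$ for the logit response and $D'=\lceil d^{1+\varepsilon}\rceil$ for a power response. If $d_0$ is large, then $D_0\le D'\le D$. Let $l<\tau_{D'}$.

In the logit case, $dz(l)\ge c\log d\ge1$, and $p(dz(l))/p(D'z(l))\ge ce^{\lambda Ldz(l)}$. In the power case, $dz(l)\ge cd^{g/b-\varepsilon}\ge1$, and the same ratio is at least $cd^{\varepsilon b}$. In both cases the ratio is at least a fixed positive power of $d$. Sum over $l<\tau_{D'}$, and use $\sum_{l<\tau_{D'}}p(D'z(l))>1$ and $\tau_{D'}\le\tau_D$. ∎

### 3.2. The Population Behind the Front

We use a next-generation matrix [16]. Put
$$A=\beta_xt_x+\beta_yt_y,\qquad B=\beta_xp_0t_x+\beta_y\pi_Yt_y.$$
For a susceptible population with moments $M_j=\sum_dm_ds_dd^j$, $j=0,1,2$, let
$$G(M)=\begin{pmatrix}Ap_0M_1&AM_0\\ Bp_0M_2&BM_1\end{pmatrix}.$$
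Let $M^\infty$ denote the moments of $s^\infty$, and let $\rho$ denote the spectral radius.

**Proposition 3.3.** *Suppose that (a) $2<\alpha<3$ and $p$ is a logit or power response, or (b) $\alpha>3$, or (c) $p$ is constant. Then $M_2^\infty<\infty$ and $\rho(G(M^\infty))<1$.* □

The analogous strict inequality without feedback is standard; see [5, Lemma 2.1]. With feedback it needs a separate argument, because activity increases as the epidemic fades. The proof is given in Appendix A.3.

Under these hypotheses, fix $\varepsilon_0>0$ such that $G_+=G(M^\infty+(\varepsilon_0,\varepsilon_0,\varepsilon_0))$ has spectral radius $\rho_+<1$. Let $w=(w_1,w_2)>0$ be its left Perron vector. We give an infected node of degree $d$ the weight
$$w_1A+w_2Bd\quad\text{in state }\mathtt X,\qquad \beta_y(w_1+w_2\pi_Yd)/\delta_y\quad\text{in state }\mathtt Y.$$
Let $W(k)$ be the total weight per capita, in either (2.1) or the chain. Each weight is of order $d$, so $z\le CW$.

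We call a cutoff $H\le\infty$ *admissible at time $k$* if the susceptible nodes of degree at most $H$ have per capita moments at most $M_j^\infty+\varepsilon_0$ for $j=0,1,2$. An admissible cutoff remains admissible at all later times. Let $\Phi_H(k)$ be the weight per capita of the nodes of degree greater than $H$ that become infected in step $k$. For the chain, $\mathcal F_k$ denotes the $\sigma$-field generated by the degrees, the initial states and the steps before $k$.

**Lemma 3.4.** *There is $c_1\in(0,1)$, independent of $H$, such that if $H$ is admissible at time $k$, then*
$$W(k+1)-\Phi_H(k)\le(1-c_1)W(k)$$
*in (2.1). For large $n$, the same inequality holds for the chain in conditional expectation given $\mathcal F_k$.* □

*Proof.* Let $\bar v$ be the per capita sum of $d\beta_xp_0$ over asymptomatic nodes and $d\beta_y\pi_Y$ over symptomatic nodes. The weight of a node is its expected present and future contribution to $w_1z+w_2\bar v$. Disease progression therefore reduces $W$ by $w_1z+w_2\bar v$ in expectation.

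By the union bound, a susceptible node of degree $d$ is infected with probability at most $\frac n{n-1}(p_0dz+\bar v)$. The prefactor is absent in (2.1). Newly infected nodes of degree at most $H$ thus add expected weight at most
$$\tfrac n{n-1}\,wG_+(z,\bar v)^\top=\tfrac n{n-1}\,\rho_+(w_1z+w_2\bar v).$$
The claim follows since $W\le C\bar v$. ∎

Iterating the lemma from a time $\tau$ at which $H$ is admissible, we obtain, for $r\ge0$,
$$\sum_{k\ge\tau+r}W(k)\le\frac1{c_1}\Big((1-c_1)^rW(\tau)+\sum_{k\ge\tau}\Phi_H(k)\Big).\tag{3.3}$$
For the chain and a stopping time $\tau$, (3.3) holds in conditional expectation given $\mathcal F_\tau$. Each node is infected at most once, so the last sum has expectation at most $C\sum_{d>H}m_dd\le CH^{2-\alpha}$.

### 3.3. Polynomial and Exponential Decay

Let $J(k)=\sum_dm_d(s_d(k)-s_d^\infty)$ be the fraction of the population that is infected after time $k$.

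**Theorem 3.5.** *Consider the dynamics (2.1).*

1. *Let $2<\alpha<3$, let $p$ be a logit or power response, and let $\varepsilon>0$. For all large $k$,*
$$z(k)\ge k^{-\frac1{\kappa\gamma}-\varepsilon},\qquad k^{-\frac{\alpha-2}{\kappa\gamma}-\varepsilon}\le J(k)\le k^{-\frac{\alpha-2}{\gamma}+\varepsilon}.$$
*Moreover, there are $c,c_0,d_0>0$ such that, for large $k$, we have $s_d(k)\le e^{-d^{c_0}}$ for $d_0\le d\le k^{1/\gamma-\varepsilon}$, and $s_d(k)\ge c$ for $d\ge k^{1/(\kappa\gamma)+\varepsilon}$.*
2. *If $\alpha>3$, or if $p$ is constant, then $z(k)\le Ce^{-ck}$.* □

The proof is given in Appendix A.3. The second part covers $\lambda=0$ and $L=0$. Thus, for $2<\alpha<3$, an arbitrarily weak logit response to risk changes exponential decay into polynomial decay.

## 4. Extinction Time and Waves under the Exact State Evolution

Proposition 2.4 concerns fixed times, whereas the front needs a polynomial time to reach the degrees that determine $T_n$. We therefore work directly with the chain, defining $\tau_D$ and $h_d$ from its prevalence. In the next two propositions, $2<\alpha<3$, $p$ is a logit or power response, and $a>0$ satisfies
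$$a(\alpha-1+g)<1.\tag{4.1}$$
The constant $D_0$ is enlarged if necessary.

**Proposition 4.1.** *There is $c>0$ such that the following holds whp. At least $cn$ nodes are never infected. For every integer $D\in[D_0,n^a]$, at least $cnD^{1-\alpha}$ nodes with degree in $[D,\eta D)$ are susceptible at all times $k<\tau_D$.* □

**Proposition 4.2.** *Whp, $z(k)\ge f_D$ for every integer $D\in[D_0,n^a]$ and every $k\le\min(\tau_D,n)$.* □

These lead to our main result. All proofs for this section are given in Appendix A.4.

**Theorem 4.3.** *Consider the chain of Definition 2.1 under Assumption 2.2.*

1. *If $2<\alpha<3$ and $p$ is a logit or power response, then for every $\varepsilon>0$, whp,*
$$n^{\kappa\sigma-\varepsilon}\le T_n\le n^{\sigma+\varepsilon}.$$
*In particular, for a power response, $\log T_n/\log n\to b(3-\alpha)/(2b+\alpha-1)$ in probability.*
2. *If $\alpha>3$, or if $p\equiv1$, then whp $c\log n\le T_n\le C\log n$.* □

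The exponent has a simple interpretation. The front needs up to about $D^\gamma$ steps to pass degree $D$. It cannot take much longer than the number $nD^{1-\alpha}$ of remaining hubs either, since the epidemic dies unless new hubs keep being infected. The two quantities meet at $n^\sigma$.

For the logit response, the exponents do not depend on $\lambda$, $L$ or $\pi_Y$, and the result holds however small the infection probabilities are. If $\beta_x=\beta_y$, then $\theta=1-\max(\delta_x,\delta_y)$. In general, $\theta\to1$ as $\delta_x,\delta_y,\nu\to0$. The two exponents therefore coincide in the limit where decisions are frequent relative to the course of the disease.

The next result shows that the long epidemic is far from a steady decline.

**Theorem 4.4.** *Let $2<\alpha<3$, let $p$ be the logit response, and fix $a\in(\frac12,\frac1{\alpha-1})$ and $\varepsilon>0$. Whp, there are at least $n^{\theta^3(1-a(\alpha-1))-\varepsilon}$ pairwise disjoint intervals $[k,k+3]$ such that*
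$$I(k)\le Cn^{1-a}\log n\qquad\text{and}\qquad I(k+3)\ge cn^a.\qquad\square$$

Each of these waves multiplies the number of infected nodes by a power of $n$ within three steps. Finally, the asymptomatic carriers alone are enough for polynomial persistence.

**Proposition 4.5.** *Let $2<\alpha<3$, let $p$ be the logit response, and let $\pi_Y=0$. For every $\varepsilon>0$, whp $T_n\ge n^{\theta^3(3-\alpha)/4-\varepsilon}$.* □

## 5. Discussion and Conclusion

We have shown that the persistence observed in [1] takes two different forms. For $\alpha>3$, quantal-response activation changes the extinction time by at most a constant factor. For $2<\alpha<3$, logit and power responses preserve the hubs and release them gradually, and the extinction time becomes a power of the population size. Several questions remain open.

- For the logit response at fixed progression probabilities, we have not shown that $\log T_n/\log n$ converges. Closing the gap between $\theta^3\sigma$ and $\sigma$ appears to require control of the deepest troughs between waves.
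- The boundary case $\alpha=3$, the range $\alpha\le2$ and perfectly rational nodes ($\lambda=\infty$) are not covered.
- For $2<\alpha<3$ and a constant activation probability below one, we have proved fast decay only for the mean-field limit. Capped risk perception (Remark 2.3) also remains to be analyzed.
- The nodes considered here are myopic. It would be interesting to know whether the front survives when hubs anticipate how long they will have to wait.

## Appendix A. Preliminary results and omitted proofs

### A.1. Concentration and one-step estimates

We use the following facts on negative association [17, 18]. Independent variables are negatively associated, and so are the membership indicators of a uniformly random subset of fixed size. The property is preserved under unions of independent families. It is also preserved under taking functions of disjoint subfamilies, provided that the functions are all nondecreasing or all nonincreasing. A sum $S$ of negatively associated $[0,1]$-valued variables satisfies
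$$\mathbb P\big(S\le(1-t)\mathbb ES\big)\le e^{-t^2\mathbb ES/2},\qquad 0<t<1.\tag{A.1}$$

**Lemma A.1.** *The following hold conditionally on $\mathcal F_k$.*

1. *We have $z(k+1)\ge(\theta/\eta)z(k)$, except with probability $e^{-cnz(k)}$.*
2. *Susceptible nodes are infected through their own picks independently of each other. For node $i$, the probability $q_i(k)$ of this event satisfies*
$$p(d_iz(k))\big(1-e^{-d_iz(k)}\big)\le q_i(k)\le\min\{p(d_iz(k)),\,2d_iz(k)\}.$$
3. *Say that a susceptible node* fires from step $k$ *if it is infected through its own picks in step $k$, is symptomatic at time $k+2$, and activates in step $k+2$. Nodes fire independently, and node $i$ does so with probability at least $c\,p(d_iz(k))$ if $d_iz(k)\ge1$.*
4. *Fix $c'>0$, and condition also on the activation decisions in step $k$. Suppose that at least $c'n$ nodes are susceptible and that the active infected nodes have total degree at least $Q$, where $Q\le n$. Then $nz(k+1)\ge cQ$, except with probability $e^{-cQ}$.*

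*Proof.* For part 1, the nodes infected at time $k$ make independent $[0,1]$-valued contributions to $nz(k+1)$, with total mean at least $\theta nz(k)$. Apply (A.1).

For part 2, attach an independent transmission coin to each pair of a susceptible and an infected node. The event for node $i$ depends only on its own activation, picks and coins. By Maclaurin's inequality, an active node escapes infection through its picks with probability at most $(1-nz/(n-1))^{d_i}\le e^{-d_iz}$. The upper bound follows from the union bound.

Part 3 follows from part 2. The two further requirements use only the node's own coins, and have probability $\nu(1-\delta_x)\pi_Y$.

For part 4, each susceptible node is picked and infected by some active infected node with probability at least $1-e^{-\min(\beta_x,\beta_y)Q/n}$. The indicators of these events are nondecreasing functions of disjoint sets of membership indicators and coins. Apply (A.1). ∎

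### A.2. Omitted proof from Section 2

**Proof of Proposition 2.4.** We use induction on $k$, the case $k=0$ being the law of large numbers. Since the mean degree is finite, $\max_id_i=o(n)$ in probability, and $n^{-1}\sum_id_i\mathbf 1\{d_i>K\}$ has small expectation for large $K$, uniformly in $n$. The induction hypothesis therefore implies that the empirical versions of $z(k)$ and $v(k)$ converge to their values in (2.1).

Condition on $\mathcal F_k$, and consider $j\in\{1,2\}$ susceptible nodes of degree $d$. The probability that one of them and an infected node pick each other is $O(n^{-2}\sum_id_i)=o(1)$. Up to this error, we may use independent coins for the two directions of a contact.

The $j$ nodes escape infection through their own picks with probability $(1-q_d(z(k)))^j+o(1)$. An infected node $i$, with activation probability $\pi_i$ and transmission probability $\beta_i$, picks and infects at least one of them with probability $j\pi_i\beta_id_i/(n-1)+O(d_i^2/n^2)$. These events are independent over $i$, and $\sum_id_i^2/n^2\to0$ in probability.

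Hence all $j$ nodes remain susceptible with probability $[(1-q_d(z(k)))e^{-v(k)}]^j+o(1)$. Chebyshev's inequality gives the first equation of (2.1). The other two follow because progressions are independent. ∎

### A.3. Omitted proofs from Section 3

Write $Z(k)=\sum_{l\ge k}z(l)$ and $V(k)=\sum_{l\ge k}v(l)$. Both are positive and tend to zero.

**Proof of Proposition 3.3.** Call $k$ a *record time* if $z(k)=\max_{l\ge k}z(l)$. By (2.2), there are arbitrarily large record times. Fix one and put $\zeta=z(k)$.

Since $p$ is Lipschitz, there is $C$ such that $e_d=\max(1-Cd\zeta,0)$ satisfies $p(dz)\ge p_0e_d$ and $q_d(z)\ge p_0e_d\,dz$ for all $z\le\zeta$. By (2.3),
$$\Delta_d:=s_d(k)-s_d^\infty\ge s_d^\infty e_d\big(p_0dZ(k)+V(k)\big).$$
Counting the contributions of the nodes infected after time $k$, we also have
$$Z(k)\ge\zeta+A\sum_dm_d\Delta_d,\qquad V(k)\ge B\sum_dm_d\,d\,e_d\Delta_d.$$
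Let $G_\zeta$ be the matrix $G$ for the profile $s_d^\infty e_d^2$. Combining these inequalities gives
$$\begin{pmatrix}Z(k)\\V(k)\end{pmatrix}\ge\begin{pmatrix}\zeta\\0\end{pmatrix}+G_\zeta\begin{pmatrix}Z(k)\\V(k)\end{pmatrix}.\tag{A.2}$$
Hence $\rho(G_\zeta)\le1$. In particular, the product of the off-diagonal entries of $G_\zeta$ is at most one. Letting $\zeta\to0$ and using $M_0^\infty>0$, we obtain $M_2^\infty<\infty$ and $\rho(G(M^\infty))\le1$. The first row of (A.2) also gives $V(k)\le CZ(k)$ for small $\zeta$.

Suppose that $\rho(G(M^\infty))=1$. Multiplying (A.2) by the left Perron vector of $G(M^\infty)$ yields, at all large record times,
$$\zeta\le CR(\zeta)Z(k),\qquad R(\zeta):=\sum_dm_ds_d^\infty d^2\min(1,d\zeta).\tag{A.3}$$
If $\sum_dm_ds_d^\infty d^3<\infty$, then $R(\zeta)\le C\zeta$, and (A.3) contradicts $Z(k)\to0$. It remains to show that this third moment is finite in each case, for which we may use (A.3).

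*Case (a).* Proposition 3.1 and Lemma 3.2 give $s_d^\infty\le e^{-d^{c_0}}$ for large $d$.

*Case (b).* Fix $0<t<\min(1,\alpha-3)$, so that $R(\zeta)\le C\zeta^t$. For large $d$, consider the times after the last one at which $z>1/d$, and let $k$ maximize $z$ among them. Then $k$ is a record time, and $\theta/d\le\zeta\le1/d$. By (A.3),
$$h_d(\infty)\ge c\,dZ(k)\ge c\,d\,\zeta^{1-t}\ge cd^t.$$
Thus $s_d^\infty\le e^{-cd^t}$.

*Case (c).* By dominated convergence, $R(\zeta)\to0$ as $\zeta\to0$. Applying (A.3) at a time that maximizes $z$ on $[k,\infty)$ gives $z(k)=o(Z(k))$ along all times. Fix $t\in(0,\frac12)$ and $k_t$ such that $z(k)\le tZ(k)$ for $k\ge k_t$. Then $Z(k)\le2Z(k+1)$ for these $k$, and
$$\sum_{k\ge k_t}\min(1,dz(k))\ge\sum_{k\ge k_t}z(k)\min\Big(\frac1{tZ(k)},d\Big)\ge\int_0^{Z(k_t)}\min\Big(\frac1{2tu},d\Big)\,\mathrm du.$$
The last integral is $(2t)^{-1}\log d+O(1)$ as $d\to\infty$. Since $p$ is constant and $t$ is arbitrary, $h_d(\infty)/\log d\to\infty$. Hence all moments of $s^\infty$ are finite. ∎

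**Proof of Theorem 3.5.** *Part 1, lower bounds.* Take $D=\lceil Ck^{1/(\kappa_\eta g)}\rceil$ with $C$ large, so that $\tau_D>k$ by Lemma 3.2. Proposition 3.1 gives $z(k)\ge1/D$ and $s_d(k)\ge c$ for $d\ge D$. Since $s_d^\infty\to0$ as $d\to\infty$, for large $k$ we have
$$V(k)\ge\beta_y\pi_Yt_y\sum_{d\ge D}m_d\,d\,(s_d(k)-s_d^\infty)\ge cD^{2-\alpha}.$$
By (2.3), $J(k)\ge m_1s_1^\infty V(k)$. Now take $g$ close to $\gamma$ and $\eta$ close to $1$.

*Part 1, upper bounds.* Fix a small $\varepsilon$, and choose $g$ so close to $\gamma$ that
$$D^{2-\alpha}/f_{2D}\le CD^{\gamma+\varepsilon}.\tag{A.4}$$
This is automatic for the logit response. For a power response it is possible because $3-\alpha-\gamma/b=\gamma$.

Choose $K\ge d_0$ with $\sum_{d>K}m_dd^2e^{-d^{c_0}}<\varepsilon_0/2$. After some time $k_0$, the susceptible nodes of degree at most $K$ have moments below $M_j^\infty+\varepsilon_0/2$. By Lemma 3.2, the cutoff $H=D^{1-\varepsilon}$ is therefore admissible at time $\tau_D$ for all large $D$. With $r=\lceil\log^2D\rceil$, (3.3) gives
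$$Z(\tau_D+r)\le CD^{2-\alpha+\varepsilon}.$$
Since $z\ge f_{2D}$ up to time $\tau_{2D}$, (A.4) implies $\tau_{2D}\le\tau_D+r+CD^{\gamma+2\varepsilon}$. Summing over powers of two gives $\tau_D+r\le CD^{\gamma+2\varepsilon}$.

Given $k$, choose $D\asymp k^{1/(\gamma+2\varepsilon)}$ with $\tau_D+r\le k$. Then $J(k)\le CZ(k)\le CD^{2-\alpha+\varepsilon}$, and Lemma 3.2 bounds $s_d(k)$ for $d_0\le d\le D^{1-\varepsilon}$. The claims follow since $\varepsilon$ is arbitrary.

*Part 2.* If $\alpha>3$, then $H=\infty$ is eventually admissible by dominated convergence, and Lemma 3.4 gives exponential decay.

Let $p$ be constant, so that $s_d(k)$ is nonincreasing in $d$. Take $H=t/Z(k)$ with $t>0$ small and fixed. For $d\le H$, we have $\sum_{l\ge k}q_d(z(l))\le t$, and hence $s_d(k)\le s_d^\infty e^{2t+V(k)}$. Thus $H$ is admissible at time $k$ when $k$ is large.

Monotonicity and $M_2^\infty<\infty$ imply $s_d^\infty d^{3-\alpha}\to0$. Therefore
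$$\sum_{l\ge k}\Phi_H(l)\le Cs^\infty_{\lfloor H\rfloor}H^{2-\alpha}=o(1/H)=o(Z(k)).$$
Since $z\le CW$, this term can be absorbed into the left side of (3.3) with $r=0$. We obtain $\sum_{l\ge k}W(l)\le CW(k)$ for all large $k$. These tail sums therefore decay geometrically. ∎

### A.4. Omitted proofs from Section 4

**Proof of Proposition 4.1.** We use a version of Sellke's construction [19]. For each node $j$, sample in advance the course its infection would take, with a total of $\Lambda_j$ infected steps. For each of these steps, also sample the list of $d_j$ nodes that $j$ picks if it activates.

Whp, $\sum_j\Lambda_jd_j\le Cn$ and $\max_jd_j\le(n-1)/2$. Call a node *unlisted* if it appears in none of the lists. Given such degrees and periods, node $i$ is unlisted with probability
$$\prod_{j\ne i}\Big(1-\frac{d_j}{n-1}\Big)^{\Lambda_j}\ge c.$$

An unlisted node can be infected only through its own picks. Give it an independent standard exponential variable $E_i$, and infect it in the first step $k$ for which $\sum_{l\le k}-\log(1-q_i(l))>E_i$. By the memoryless property and Lemma A.1(2), this produces the correct law.

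Call node $i$ *protected* if it is initially susceptible, is unlisted, and has $E_i>C_1$, where $C_1$ is a large constant. Note that $-\log(1-q_i)\le q_i/(1-p_0)$. If $d_i\ge D$ and $k<\tau_D$, then $\sum_{l<k}q_i(l)\le1$, so a protected node is still susceptible at time $k$. If $d_i=1$, then
$$\sum_lq_i(l)\le2\sum_lz(l)\le\frac2n\sum_j\Lambda_j\le C,$$
so a protected node is never infected.

It remains to count the protected nodes. The number of initially susceptible nodes with degree in $[D,\eta D)$ is binomial. Its mean is at least $cnD^{1-\alpha}$, which exceeds a positive power of $n$ by (4.1). Given the degrees, initial states and periods, the indicators of being protected are negatively associated. They have means bounded below for the initially susceptible nodes. Two applications of (A.1) and a union bound over $D$ give the required counts. Degree one is treated in the same way. ∎

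**Proof of Proposition 4.2.** Consider the following implications for $k\le n$ and $D\in[D_0,n^a]$.

- If $z(k)\ge n^{-a}$, then $z(k+1)\ge(\theta/\eta)z(k)$.
- If $f_D\le z(k)\le F_D$, and at least $cnD^{1-\alpha}$ nodes with degree in $[D,\eta D)$ are susceptible, then at least $c'nD^{1-\alpha-g}$ of them fire from step $k$.
- If at least $cn$ nodes are susceptible at time $k+2$, and the infected nodes active in step $k+2$ have total degree at least $c'nD^{2-\alpha-g}$, then $z(k+3)\ge c''D^{2-\alpha-g}\ge F_D$.

Here $c$ is the constant of Proposition 4.1. By (4.1), both $n^{1-a}$ and $nD^{1-\alpha-g}$ exceed a fixed positive power of $n$. Lemma A.1 and (A.1) therefore show that, for suitable $c',c''>0$, each implication fails with probability at most $\exp(-n^t)$ for some $t>0$. Whp, all of them hold together with Proposition 4.1.

We now repeat the induction in the proof of Proposition 3.1. Whp $z(0)$ is bounded below, so the first implication handles $k\le2$. Let $3\le k\le\min(\tau_D,n)$. If $z(k-3)\ge F_D$, then three applications of the first implication give $z(k)\ge f_D$. Otherwise, the other two implications, applied from step $k-3$, give $z(k)\ge F_D$. ∎

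**Proof of Theorem 4.3.** *Part 1, lower bound.* Let $a=1/(\alpha-1+\gamma)$, so that (4.1) holds and $a\gamma=\sigma$. Take $D=\lfloor n^a\rfloor$. By Proposition 4.2, whp $T_n>\min(\tau_D,n)$. If $\tau_D\le n$, then the barrier holds at scale $D$, and $\tau_D\ge cn^{a\kappa_\eta g}$ by Lemma 3.2. Take $g$ close to $\gamma$ and $\eta$ close to $1$.

*Part 1, upper bound.* Keep the same $a$. Fix a small $\varepsilon$, choose $g$ such that (A.4) holds, and let $r=\lceil\log^2n\rceil$. Fix also an error probability $\varepsilon'>0$.

*Step 1: admissible cutoffs.* By Lemma A.1(2), the process $\mathbf 1\{i\text{ is susceptible at time }k\}\,e^{h_{d_i}(k)}$ is a supermartingale. By the maximal inequality, given the degrees, node $i$ is ever susceptible at a time with $h_{d_i}(k)\ge d_i^{c_0}$ with probability at most $e^{-d_i^{c_0}}$.

Let $U$ be the sum of $d_i^2/n$ over the nodes with $d_i>K$ for which this happens. Then $\mathbb EU\le\sup_{d>K}d^2e^{-d^{c_0}}$. Choose $K\ge d_0$ such that $\mathbb P(U>\varepsilon_0/2)\le\varepsilon'$. By Proposition 2.4, there is a fixed time $k_0$ at which, whp, the susceptible nodes of degree at most $K$ have moments at most $M_j^\infty+\varepsilon_0/2$.

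Let $\mathcal A_D\in\mathcal F_{\tau_D}$ be the event that $D^{1-\varepsilon}$ is admissible at time $\tau_D$. Let $D_1\ge D_0$ be a power of two so large that the bound of Lemma 3.2(1) exceeds $k_0$. By Proposition 4.2 and Lemma 3.2, with probability at least $1-\varepsilon'-o(1)$,
$$\mathcal A_D\text{ holds for every }D\in[D_1,n^a]\text{ with }\tau_D\le n.\tag{A.5}$$

*Step 2: motion of the front.* By (3.3), for $D\le n^a$,
$$\mathbb E\Big[\mathbf 1_{\mathcal A_D}\sum_{k\ge\tau_D+r}z(k)\Big]\le CD^{2-\alpha+\varepsilon}.$$
Apply Markov's inequality to the $O(\log n)$ powers of two in $[D_1,n^a]$. Whp, the expression in brackets is at most $rD^{2-\alpha+\varepsilon}$ for all of them.

Let $D_*$ be the largest of these powers, and work on the intersection of the events above. If $D<D_*$ is one of the powers and $\tau_D\le n$, then (A.5), Proposition 4.2 at scale $2D$ and (A.4) give
$$\min(\tau_{2D},n)\le\tau_D+r+CrD^{\gamma+2\varepsilon}.$$
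The starting value satisfies $\tau_{D_1}\le1+1/p(D_1)$. For large $n$, this value and all the increments add up to at most $n^{\sigma+3\varepsilon}<n$. By induction, $\tau_{D_*}\le n^{\sigma+3\varepsilon}$ and $\mathcal A_{D_*}$ holds.

*Step 3: the remaining hubs.* Let $H=D_*^{1-\varepsilon}$. Since $1-a(\alpha-1)=\sigma$, the expected number of nodes of degree greater than $H$ is at most $Cn^{\sigma+\varepsilon}$. Whp there are at most $n^{\sigma+2\varepsilon}$ of them.

Divide the time after $\tau_{D_*}$ into blocks of $r$ steps. On $\mathcal A_{D_*}$, Lemma 3.4 implies, for $k\ge\tau_{D_*}$,
$$\mathbb E\big[W(k+1)\mathbf 1\{\Phi_H(k)=0\}\mid\mathcal F_k\big]\le(1-c_1)W(k).$$
Moreover, $W\ge c/n$ before extinction. Consider the event that $\mathcal A_{D_*}$ holds and the epidemic survives a given block in which no node of degree greater than $H$ becomes infected. Iterating the inequality shows that its probability is at most $Cn(1-c_1)^r$. Whp, this happens in none of the first $n$ blocks.

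Each block that the epidemic survives therefore uses up one of the remaining hubs. With probability at least $1-\varepsilon'-o(1)$,
$$T_n\le\tau_{D_*}+r(n^{\sigma+2\varepsilon}+1)\le n^{\sigma+4\varepsilon}.$$
Since $\varepsilon$ and $\varepsilon'$ are arbitrary, the upper bound follows.

*Part 2.* Consider the sum of $d_i^2/n$ over the nodes with $d_i>K$ that are susceptible at time $1$. If $\alpha>3$, its mean is at most $\sum_{d>K}m_dd^2$. If $p\equiv1$, its conditional mean given $\mathcal F_0$ is at most $\sup_{d>K}d^2e^{-dz(0)}$. In both cases, for large $K$, the sum is at most $\varepsilon_0/2$ with probability at least $1-\varepsilon'-o(1)$.

By Propositions 2.4 and 3.3, the cutoff $H=\infty$ is then admissible at a fixed time $k_0$ with the same probability. Lemma 3.4 gives
$$\mathbb P(T_n>k_0+l)\le\varepsilon'+o(1)+Cn(1-c_1)^l,$$
which proves the upper bound.

For the lower bound, whp at least $cn$ nodes are infected initially. If $c'$ is small, each of them independently stays infected for $c'\log n$ steps with probability at least $n^{-1/2}$. ∎

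**Proof of Theorem 4.4.** Let $D=\lfloor n^a\rfloor$ and $N=nD^{1-\alpha}$. Take $g$ slightly below $1/a-(\alpha-1)$, which is less than $\gamma$ because $a>\frac12$. Then (4.1) holds. Put
$$P_k=p(Dz(k)),\qquad \bar P=p(Df_D)\asymp n^{-a\kappa_\eta g}.$$
Choose $\eta$ so close to $1$ that $Nn^{1-\eta}\ge1/\bar P$ for large $n$.

By Proposition 4.2 and Theorem 4.3, whp $\tau_D<T_n\le\sqrt n$, and $P_k\le\bar P$ for $k<\tau_D$. The times $k<\tau_D$ with $P_k<1/n$ contribute at most $n^{-1/2}$ to $\sum_{k<\tau_D}P_k>1$. The remaining times thus contribute at least $\frac12$.

Let $\mathcal B_k\in\mathcal F_{k+3}$ be the event that $P_k\ge1/n$ and some node of degree at least $D$ fires from step $k$. If $P_k\ge1/n$, then
$$p(\eta Dz(k))\ge cP_k^\eta\ge cn^{1-\eta}P_k.$$
Suppose in addition that $z(k)\ge f_D$ and that at least $cN$ nodes with degree in $[D,\eta D)$ are susceptible. These conditions are $\mathcal F_k$-measurable, and under them Lemma A.1(3) gives
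$$\mathbb P(\mathcal B_k\mid\mathcal F_k)\ge c\min(1,Nn^{1-\eta}P_k)\ge cP_k/\bar P.$$
By Propositions 4.1 and 4.2, whp $\sum_{k<n}\mathbb P(\mathcal B_k\mid\mathcal F_k)\ge c/\bar P$.

For each residue class modulo $3$, the variable
$$\exp\sum_k\big[(1-e^{-1})\,\mathbb P(\mathcal B_k\mid\mathcal F_k)-\mathbf 1_{\mathcal B_k}\big],$$
where the sum runs over the times $k<n$ in that class, has mean at most one. By Markov's inequality, whp all three of these variables are at most $n$. Consequently, at least $c/\bar P$ of the events $\mathcal B_k$ occur within one residue class.

On $\mathcal B_k$, the condition $P_k\ge1/n$ gives $Dz(k)\le C\log n$, so $I(k)\le Cn^{1-a}\log n$. By Lemma A.1(4) with $Q=D$, Proposition 4.1 and a union bound, whp every $\mathcal B_k$ that occurs is followed by $I(k+3)\ge cn^a$.

Two such intervals from one residue class cannot share an endpoint, since $n^{1-a}\log n=o(n^a)$. They are therefore disjoint. Finally, $a\kappa_\eta g$ can be made arbitrarily close to $\theta^3(1-a(\alpha-1))$. ∎

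**Proof of Proposition 4.5.** Proposition 4.1 and parts 1, 2 and 4 of Lemma A.1 do not use $\pi_Y>0$. Take $D=\lfloor\sqrt n\rfloor$ and $0<g<(3-\alpha)/2$. Then $nD^{1-\alpha-2g}$ exceeds a positive power of $n$, and $F_D=o(D^{2-\alpha-2g})$.

We claim that whp $z(k)\ge(\theta/\eta)^2F_D$ for all $k\le\min(\tau_D,n)$. As in the proof of Proposition 4.2, the concentration estimates below hold simultaneously for all $k\le n$ whp. The claim is clear for $k\le1$, and we proceed by induction.

If $z(k-2)\ge F_D$ or $z(k-1)\ge F_D$, the claim at time $k$ follows from Lemma A.1(1). Otherwise, both values lie in $[1/D,F_D]$. By Proposition 4.1 and Lemma A.1(2), at least $cnD^{1-\alpha-g}$ nodes with degree in $[D,\eta D)$ are infected in step $k-2$.

These nodes are asymptomatic at time $k-1$, and each activates independently with probability at least $D^{-g}$. Hence at least $cnD^{1-\alpha-2g}$ of them activate. Lemma A.1(4) now gives $z(k)\ge cD^{2-\alpha-2g}\ge F_D$, which proves the claim.

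It follows that whp $T_n>\min(\tau_D,n)\ge cD^{g\theta^2/\eta^3}$. Taking $g$ close to $(3-\alpha)/2$ and $\eta$ close to $1$ concludes the proof. ∎
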